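\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\nuc}{\mathrm{nuc}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{trace}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title[Sharp error bounds for CP-matrix approximation]
{Sharp Error Bounds for the CP-matrix Approximation Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\subjclass[2020]{Primary: 90C22, 90C23, 15B48}

\begin{abstract}
Fan and Zhou proposed semidefinite relaxations for finding a nearest completely
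positive (CP) matrix under linear constraints, and proved that they converge.
We study how the error depends jointly on the matrix size $n$ and the relaxation
order $k$. A solution of trace one can be rounded to an explicit CP matrix within
$1/(2k-2)$ in the spectral norm and $1/(2\sqrt{2k-3})$ in the Frobenius norm.
These bounds do not depend on $n$, and they are optimal up to absolute constants
when $n\ge k\ge3$. In the nuclear norm, the worst-case error is
$\min\{1,n/k\}^4$, up to absolute constants, for all $n\ge3$ and $2\le k\le e^n$.
\end{abstract}

\keywords{completely positive matrices, CP-matrix approximation, moment
relaxations, dimension-free convergence rate, rounding}

\maketitle

\section{Introduction}

Write $\mathcal S_n$ for the space of real symmetric matrices of size $n$, with
inner product $A\bullet B=\tr(AB)$. A matrix in $\mathcal S_n$ is called
completely positive (CP) when it is a finite sum of matrices $vv^T$ with
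$v\in\R^n_+$. Such a sum is a CP-decomposition. The CP matrices form a closed
convex cone $\CP_n$. Its dual consists of the copositive matrices, that is, those
$S$ with $x^TSx\ge0$ on $\R^n_+$. Membership in $\CP_n$ is NP-hard to decide
\cite{DG}.

Given $C,A_i\in\mathcal S_n$, $b_i\in\R$ and a norm $\|\cdot\|_p$, the CP-matrix
approximation problem is
\[
(P):\qquad
\begin{array}{rl}
\vartheta=\min\limits_X&\|X-C\|_p\\
\mbox{s.t.}&A_i\bullet X=b_i\ (i\in\mathcal E),\quad
A_i\bullet X\ge b_i\ (i\in\mathcal I),\\
&X\in\CP_n.
\end{array}
\]
Building on Nie \cite{Nie}, Fan and Zhou \cite{FZ} regard $\CP_n$ as the cone of
second moments of measures on
\[
\Delta=\{x\in\R^n:\ x^Tx=1,\ x\ge0\}.
\]
They replace it by its moment relaxation $\Upsilon_k$ of order $k$, which gives a
semidefinite program $(P^k)$. Their main result \cite[Theorem 4.2]{FZ} assumes
that $(P)$ is feasible and that its dual has a relative interior point. It states
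that $(P^k)$ has a minimizer for large $k$, that these minimizers are bounded and
accumulate only at minimizers of $(P)$, and that the optimal values converge. It
gives no rate.

Rates for moment relaxations have since been studied intensively. Fang and Fawzi
\cite{FF} obtained $O((n/k)^2)$ for forms of fixed degree on the whole sphere,
once $k$ exceeds a multiple of $n$. Slot \cite{Slot} obtained $O(k^{-2})$ for the
preorderings of the ball and the simplex. Recently, Blomenhofer et al.\
\cite[Theorem 2.19]{Blo} announced, with Lean certificates, the optimal rate
$O(k^{-4})$ for archimedean quadratic modules whose active constraints have
independent gradients. This covers $\Delta$ and is the closest earlier result.
Zhao and Gan \cite{ZG} proved the same rate on the torus. The bound in \cite{Blo}
holds for $k\ge k_0$, where both $k_0$ and the constant depend on $n$ in an
unspecified way. So it does not tell which order is needed for a matrix of a
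given size. In particular, it says nothing about a fixed order and large $n$,
which is the range where $(P^k)$ has polynomial size.

In this paper, we study the error as a function of both $n$ and $k$. Let
\begin{equation}\label{eps}
\eps_p(n,k)=\max\{\dist_p(X,\CP_n):\ X\in\Upsilon_k,\ \tr X=1\}.
\end{equation}
This number bounds the error of $(P^k)$ and is attained by an instance of $(P)$
(Theorem \ref{main}). For the spectral, Frobenius and nuclear norms, and for all
$n\ge1$ and $k\ge2$, we prove
\begin{equation}\label{upper}
\eps_2\le\frac1{2k-2},\qquad
\eps_F\le\frac1{2\sqrt{2k-3}},\qquad
\eps_\nuc\lesssim\frac{n(n+\log k)^3}{k^4}.
\end{equation}
Throughout, $\lesssim$, $\gtrsim$ and $\asymp$ hide only absolute constants. The
first two bounds come with an explicit CP-decomposition, and no flatness
condition is needed. We also prove matching lower bounds, so that for $n\ge3$,
\begin{align}
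&\eps_2\asymp k^{-1},\quad \eps_F\asymp k^{-1/2}
&&\mbox{if }2\le k\le n,\label{sharp1}\\
&\eps_\nuc\asymp\min\{1,n/k\}^4&&\mbox{if }2\le k\le e^n.\label{sharp2}
\end{align}
The other two norms in \cite{FZ} are the $1$-norm and the $\infty$-norm. For
these we show that the error at each fixed order grows like $\sqrt n$.

Several of our tools have precedents. Reweighting a moment functional by a square
is a standard rounding device \cite{BKS}, and squared polynomial kernels on the
sphere are used in \cite{FF}. Bounding a conditional covariance by the error of a
linear estimator is the approach of El Alaoui and Montanari \cite{EM} to a
decomposition theorem of Eldan \cite{Eldan}. Jeronimo, Wu and Xu \cite{JWX} proved
a dimension-free quantum de Finetti theorem in the Hilbert--Schmidt norm, an
analogue of our Frobenius bound for a different cone. Localizing first and then
correcting at fourth order is the strategy of \cite{ZG}, and is in the spirit of
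Fefferman and Phong \cite{FP}. Our lower bound starts from the parity systems of
Grigoriev \cite{Gri} and Schoenebeck \cite{Sch}, encoded by local assignments as
in \cite{FGLSS}. Growth estimates for polynomials near a corner were used for
lower bounds by Baldi and Slot \cite{BS}.

Section 2 fixes notation and recalls the relaxations. Section 3 proves the upper
bounds \eqref{upper}, and Section 4 proves the lower bounds. Section 5 gives an
algorithm with rounding and the strengthened convergence theorem. Section 6
concludes and says what remains open.

\section{Preliminaries}

This section collects the facts about norms, moments and entire functions that
are used later. We always assume $k\ge2$. The letter $\kappa$ denotes a large
absolute constant, which may change from one occurrence to the next.

\subsection{Norms}
On $\mathcal S_n$, let $\|\cdot\|_1=\|\cdot\|_\infty$ be the largest absolute
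column sum. Let $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_\nuc$ be the
$\ell_\infty$-, $\ell_2$- and $\ell_1$-norms of the eigenvalues. The dual of
$\|\cdot\|_p$ on $\mathcal S_n$ is $\|\cdot\|_{p*}$. Each of these five norms is
at least $\max|X_{ij}|$, and
\[
\|X\|_2\le\|X\|_F\le\|X\|_\nuc\le\sum_{i,j}|X_{ij}|,\qquad
\|X\|_1\le\sqrt n\,\|X\|_2.
\]

\subsection{Semidefinite relaxations}
Let $\R[x]_d$ be the space of polynomials of degree at most $d$, and let
$h=x^Tx-1$. Denote by $\Gamma_k$ the set of linear functionals $L$ on
$\R[x]_{2k}$ such that
\[
L(hf)=0,\qquad L(f^2)\ge0,\qquad L(x_if^2)\ge0\quad(i=1,\dots,n)
\]
whenever the argument of $L$ has degree at most $2k$. These are the conditions on
moment and localizing matrices in \cite{FZ}, and
\[
\Upsilon_k=\{L(xx^T):L\in\Gamma_k\}\supseteq\CP_n.
\]
Problem $(P^k)$ is $(P)$ with $\Upsilon_k$ in place of $\CP_n$.

A polynomial that vanishes on the unit sphere is a multiple of $h$. So $L(f)$
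depends only on the values of $f$ on the sphere, and $\tr L(xx^T)=L(1)$.
Expanding $L((x^Tx)^{|\alpha|})=L(1)$ gives
\begin{equation}\label{mom}
0\le L(x^{2\alpha})\le\frac{\alpha!}{|\alpha|!}\,L(1),\qquad|\alpha|\le k.
\end{equation}
By the Cauchy--Schwarz inequality, all moments are bounded by $L(1)$. Hence
$\Upsilon_k$ is a closed convex cone and the maximum in \eqref{eps} is attained.
Its members are positive semidefinite, so $\eps_\nuc\le1$.

If $U\in\R^{n'\times n}$ is entrywise nonnegative and $U^TU=I$, then
$f\mapsto L(f(Ux))$ satisfies the same conditions in $n'$ variables. Thus
\begin{equation}\label{embed}
X\in\Upsilon_k\quad\Longrightarrow\quad UXU^T\in\Upsilon_k.
\end{equation}

\subsection{Multiplication operators}\label{ops}
Let $L\in\Gamma_k$, $L(1)=1$ and $X=L(xx^T)$. Let $\mathcal V$ be the quotient of
$\R[x]_{k-1}$ by $\{f:L(f^2)=0\}$, with inner product $L(fg)$, and let $\one$ be
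the class of $1$. Since $L(x_i^2f^2)\le L(f^2)$, the formula
$\langle T_if,g\rangle=L(x_ifg)$ defines symmetric operators on $\mathcal V$.
They satisfy
\[
0\preceq T_i\preceq I,\qquad T_if=x_if\ \ (\deg f\le k-2),\qquad
X_{ij}=\langle T_i\one,T_j\one\rangle.
\]
They need not commute.

Let $f$ map $[0,1]$ to a Hilbert space $\mathcal H$, and let
$T_i=\sum_\lambda\lambda\Pi_\lambda$ be the spectral decomposition. We put
$f(T_i)v=\sum_\lambda\Pi_\lambda v\otimes f(\lambda)$. This map from $\mathcal V$
to $\mathcal V\otimes\mathcal H$ has norm at most $\sup\|f\|$. In a product of such
maps, each acts on the factor $\mathcal V$, and the other tensor factors are
arranged by the index $i$.

\subsection{Entire functions}
If $P$ is entire of exponential type at most $\omega$ and
$\|P\|_\infty=\sup_\R\|P\|$ is finite, then
\begin{equation}\label{bern}
\|P^{(a)}\|_\infty\le\omega^a\|P\|_\infty,\qquad
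\|P(y)\|\le e^{\omega|\im y|}\|P\|_\infty
\end{equation}
(cf.\ \cite[Chapters 6 and 11]{Boas}). The case of values in a Hilbert space
follows from the scalar case by pairing with unit vectors.

We call $f:[0,\infty)\to\mathcal H$ \emph{admissible} if $y\mapsto f(y^2)$ extends
to an entire function, with values in the complexification of $\mathcal H$, whose
norm is at most $B\exp(B|\im y|^4)$ for some $B$. The product of a scalar
admissible function and an admissible function is admissible.

\section{Upper bounds for the distance to the CP cone}

We first prove the two dimension-free bounds in \eqref{upper}. The bound in the
nuclear norm then follows from three lemmas.

\subsection{Dimension-free rounding}
Let $H_k$ be the monic Hermite polynomial of degree $k$ for the standard normal
law, and let $a_k$ be its largest zero. Put
\[
\phi(t)=\frac{H_k(t)}{\sqrt{k!}\,(t-a_k)},\qquad K_g(x)=\phi(g^Tx)^2.
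\]
Let $g$ be a random vector in $\R^n$ with standard Gaussian moments up to degree
$2k$. We may choose $g$ to take finitely many values, by a product
Gauss--Hermite rule. By Carath\'eodory's theorem, $\binom{n+2k}{2k}$ values
suffice. For $L\in\Gamma_k$, define
\begin{equation}\label{round}
W(L)=\E\,\frac{L(K_gx)\,L(K_gx)^T}{L(K_g)},
\end{equation}
where terms with $L(K_g)=0$ are omitted. As $\deg\phi=k-1$, the vector $L(K_gx)$
is nonnegative. So \eqref{round} is a CP-decomposition.

\begin{theorem}\label{free}
Let $L\in\Gamma_k$, $L(1)=1$, $X=L(xx^T)$ and $W=W(L)$. Then
\begin{equation}\label{loewner}
0\preceq X-W\preceq X(I+a_k^2X)^{-1}.
\end{equation}
Consequently,
\[
\|X-W\|_2\le\frac1{1+a_k^2}\le\frac1{2k-2},\qquad
\|X-W\|_F\le\frac1{2a_k}\le\frac1{2\sqrt{2k-3}}.
\]
\end{theorem}

\begin{proof}
Write $a=a_k$ and $r=H_k/(t-a)$, and let $\xi$ be standard normal. We have
$rH_k'=r^2+H_kr'$ and $H_k'=kH_{k-1}$. Orthogonality therefore gives
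$\E r(\xi)^2=k\,\E[r(\xi)H_{k-1}(\xi)]=k!$. Also $\E[H_k(\xi)r(\xi)]=0$ and
$\E H_k(\xi)^2=k!$. Thus
\[
\E\phi(\xi)^2=1,\qquad\E(\xi-a)\phi(\xi)^2=0,\qquad\E(\xi-a)^2\phi(\xi)^2=1.
\]
For a unit vector $x$, split a Gaussian vector into its components along $x$ and
orthogonal to $x$. This gives
\begin{equation}\label{ident}
\E K_g(x)=1,\qquad\E K_g(x)g=ax,\qquad\E K_g(x)gg^T=I+a^2xx^T.
\end{equation}
Only moments of degree at most $2k$ occur, so \eqref{ident} holds for our $g$.

Fix $g$ and put $w=L(K_g)$. If $w=0$, then $L(K_gx)$ and $L(K_gxx^T)$ vanish.
Otherwise put $m=L(K_gx)/w$. For every $z\in\R^n$,
\[
L\big(K_g(x-z)(x-z)^T\big)=\big[L(K_gxx^T)-wmm^T\big]+w(m-z)(m-z)^T.
\]
Taking $z=m$ shows that the bracket is positive semidefinite. Its expectation is
$X-W$. Now take $z=\Lambda g$ for a fixed symmetric $\Lambda$. By \eqref{ident},
\[
X-W\preceq X-a\Lambda X-aX\Lambda+\Lambda(I+a^2X)\Lambda.
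\]
The choice $\Lambda=aX(I+a^2X)^{-1}$ gives \eqref{loewner}.

The eigenvalues $s_i$ of $X$ are nonnegative and sum to one. We have
\[
\frac{s_i}{1+a^2s_i}\le\frac1{1+a^2},\qquad
\frac{s_i^2}{(1+a^2s_i)^2}\le\frac{s_i}{4a^2}.
\]
The bounds in terms of $a$ follow by monotonicity of eigenvalues. Finally, $a$ is
the spectral norm of the $k\times k$ Jacobi matrix with zero diagonal and
off-diagonal entries $\sqrt1,\dots,\sqrt{k-1}$. Its column $k-1$ has squared
length $2k-3$, so $a^2\ge2k-3$.
\end{proof}

\subsection{A completely positive correction}
Formula \eqref{round} keeps the conditional means and discards the conditional
covariances. The next lemma allows us to keep the covariances, at a cost of
fourth order that does not depend on the dimension.

\begin{lemma}\label{student}
Let $m_1,\dots,m_n\ge0$ and $v_1,\dots,v_n\in\R^d$, with $v_i=0$ whenever
$m_i=0$. There is a matrix $E\succeq0$, depending measurably on the data, such
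that
\[
\big(m_im_j+v_i^Tv_j\big)_{i,j}+E\in\CP_n,\qquad E_{ii}=\frac{\|v_i\|^4}{4m_i^2},
\]
where $0/0=0$.
\end{lemma}

\begin{proof}
Let $\zeta=\sqrt{2/Y}\,g$, where $g$ is standard Gaussian in $\R^d$ and $Y$ is an
independent chi-square variable with four degrees of freedom. The law of $\zeta$
is orthogonally invariant, with covariance $I$. Each one-dimensional marginal
$\xi$ has the Student density $3(2+t^2)^{-5/2}$. For $b\in\R$ and
$D=\sqrt{2+b^2}$,
\[
\E(\xi-b)_+=\frac{(D-b)^2}{4D},\qquad\E\,\xi(\xi-b)_+=\frac{D-b}{2D}.
\]
Indeed, both sides of the first identity have second derivative $3D^{-5}$, both
sides of the second have derivative $-D^{-3}$, and all four vanish as
$b\to+\infty$.

Given $s>0$, take $b=s/2-1/s$, so that $D=s/2+1/s$. Put $f_s(t)=s^2D(t-b)_+$.
Then
\[
\E f_s(\xi)=1,\qquad\E\,\xi f_s(\xi)=s,\qquad
\E f_s(\xi)^2=s^2D(s-b)=1+s^2+\frac{s^4}4.
\]
If $v_i\ne0$, put $s_i=\|v_i\|/m_i$ and $y_i=m_if_{s_i}(v_i^T\zeta/\|v_i\|)$.
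Otherwise put $y_i=m_i$. Then $y_i\ge0$. The variable
$\eta_i=y_i-m_i-v_i^T\zeta$ has mean zero and second moment
$\|v_i\|^4/(4m_i^2)$. Moreover $\E\eta_i\zeta=0$: the component along $v_i$
vanishes by construction, and the others vanish by reflection symmetry. Hence
$\E yy^T=(m_im_j+v_i^Tv_j)_{i,j}+\E\eta\eta^T$. The left side is CP, so we take
$E=\E\eta\eta^T$.
\end{proof}

\subsection{A partition of unity}
In Lemma \ref{student}, the ratio of variance to mean should be small. We arrange
this by locating the square root of each coordinate. The partition of unity below
does so, and it consists of squares of entire functions. The function $F_\theta$
is an unbiased truncation of the coordinate.

\begin{lemma}\label{partition}
Let $\Theta$ be the disjoint union of two copies of $\R$, with Lebesgue measure.
There are admissible functions $q,\tilde q:[0,\infty)\to L^2(\Theta)$, numbers
$c_\theta\ge0$ and real functions $F_\theta(u)$, measurable in $\theta$, such
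that the following hold for all $u\ge0$.
\begin{itemize}
\item[(i)] $F_\theta(u)q_\theta(u)=u\,\tilde q_\theta(u)$ and
$0\le F_\theta(u)\lesssim1+\min\{u,c_\theta\}$.
\item[(ii)] $\int q_\theta(u)^2\,d\theta=1$ and
$\int q_\theta(u)^2F_\theta(u)\,d\theta=u$.
\item[(iii)] $\int q_\theta(u)^2\big[(\sqrt u-\sqrt{c_\theta})^8
+(F_\theta(u)-u)^4\big]\,d\theta\lesssim1$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: the first copy of $\R$.}
Let $\Phi$ be the standard normal distribution function, extended to an entire
function. Define $\nu>0$ by $2\nu^2\int_\R e^{-2\theta^4}d\theta=1$, and let
\[
\psi(u)=2\nu^2\int_\R e^{-2u^2-12\theta^2u-2\theta^4}\,d\theta.
\]
For real $t$ we have $\psi(t)\lesssim e^{34t^2}$, and $\psi(t)\le e^{-2t^2}$ if
$t\ge0$. Thus $\psi\le(1-\Phi)/2$ on some half-line $[t_1,\infty)$. Also
$\Phi^{68}\psi$ is bounded on $\R$, since $\Phi(t)\le e^{-t^2/2}$ for $t\le0$. As
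$\Phi\le\Phi(t_1)<1$ on $(-\infty,t_1]$, we can fix an integer $\ell\ge1$ with
$\Phi^{2\ell}\psi\le(1-\Phi)/2$ on $\R$.

On the first copy, set $c_\theta=\theta^2$ and
\[
q_\theta(y^2)=\nu\,\Phi(y^2)^\ell\big(e^{-(y-\theta)^4}+e^{-(y+\theta)^4}\big).
\]
The integral of $q_\theta^2$ over this copy is $\Phi^{2\ell}(1+\psi)$. The
remainder $r=1-\Phi^{2\ell}(1+\psi)$ satisfies
\begin{equation}\label{rem}
\tfrac12(1-\Phi)\le r\le2\ell(1-\Phi)\quad\mbox{on }\R.
\end{equation}

\emph{Step 2: the second copy of $\R$.}
We write $r$ as a positive mixture of Gaussians. For real $t,v$, the integral
formulas give $|f(t+iv)|\le e^{2v^2}f(t)$ for each of $f=\Phi$, $1-\Phi$, $\psi$.
Therefore $|r(t+iv)|\le\kappa e^{\kappa v^2}$. Moreover,
$1-\Phi^{2\ell}-2\ell(1-\Phi)$ is $(1-\Phi)^2$ times a polynomial in $\Phi$, so
\[
\big|r(t+iv)-2\ell(1-\Phi(t+iv))\big|\le\kappa e^{\kappa v^2-t^2}\qquad(t\ge0).
\]
Let $\xi,\xi'$ be independent standard normal variables. For small
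$\sigma\in(0,1/2]$, the function $\rho(t)=\E\,r(t+i\sigma\xi)$ is real and
bounded. Uniformly in small $\sigma$,
\[
\rho(t)=2\ell\big(1-\Phi(t/\sqrt{1-\sigma^2})\big)+O(e^{-t^2})\qquad(t\ge0).
\]
The first term is $\gtrsim e^{-2t^2/3}/(1+t)$. Hence $\rho>0$ on a half-line
$[t_0,\infty)$ that does not depend on $\sigma$. Cauchy's estimate gives
$|r'(t+iv)|\le\kappa e^{\kappa v^2}$, so $\rho\to r$ uniformly on $\R$ as
$\sigma\to0$. By \eqref{rem}, $r$ has a positive lower bound on $(-\infty,t_0]$.
We may thus fix $\sigma$ with $\rho>0$ on $\R$. The mean value property gives
\[
\E\rho(u+\sigma\xi')=\E\,r(u+\sigma(\xi'+i\xi))=r(u).
\]
On the second copy, set $c_\theta=0$ and
\[
q_\theta(u)=\Big(\frac{\rho(\theta)}{\sigma\sqrt{2\pi}}\Big)^{1/2}
e^{-(u-\theta)^2/(4\sigma^2)}.
\]
The integral of $q_\theta^2$ over this copy is $r$. So $\int_\Theta q_\theta^2\,d\theta=1$.
The bound for the first term in (iii) follows from the boundedness of $u^4r(u)$
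on $[0,\infty)$, and from $q_\theta(u)\le2\nu e^{-(\sqrt u-|\theta|)^4}$ on the
first copy.

\emph{Step 3: admissibility of $q$.}
Write $y^2=t+iv$ and $\eta=\im y$. Then $v^2=4t\eta^2+4\eta^4$. So for each
$B>0$ there is $B'$ with
\begin{equation}\label{quartic}
Bv^2-t_+^2/2\le B'\eta^4.
\end{equation}
On the second copy,
$\int|q_\theta(y^2)|^2d\theta=e^{v^2/(2\sigma^2)}r(t)\le\kappa e^{\kappa\eta^4}$
by \eqref{rem} and \eqref{quartic}. On the first copy the same bound follows from
\eqref{quartic} and
\[
|\Phi(y^2)|\le1+e^{2v^2-t_+^2/2},\qquad
|e^{-(y\pm\theta)^4}|\le e^{17\eta^4-(\operatorname{Re}y\pm\theta)^4/2}.
\]
Each $q_\theta(y^2)$ is entire and the $L^2$-norm is locally bounded. Hence
$q(y^2)$ is entire as a vector-valued function, and $q$ is admissible.

\emph{Step 4: the truncation.}
Write $c=c_\theta$ and put
\[
\chi_\theta(u)=\exp\Big(-\frac{(u-c)^2}{(1+c)^2}\Big),\qquad
\beta(u)=1-\int_\Theta\chi_\theta(u)q_\theta(u)^2\,d\theta.
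\]
Define $F_\theta=u(\chi_\theta+\beta)$ and
$\tilde q_\theta=(\chi_\theta+\beta)q_\theta$. Then (ii) holds. In the notation of
Step 3, $v^2-(t-c)^2\le8\eta^4+4c\eta^2$. Thus
$|\chi_\theta(y^2)|\le e^{8\eta^4+\eta^2}$ for all $\theta$, and so $\beta$ and
$\tilde q$ are admissible.

Let $d_\theta=u(1-\chi_\theta)$. We claim that
$0\le d_\theta\le36(\sqrt u-\sqrt c)^2$. For $u\le4(1+c)$, use
$1-\chi_\theta\le(u-c)^2/(1+c)^2$. For larger $u$, use
$u\le4(\sqrt u-\sqrt c)^2$. It follows that $\int q_\theta^2d_\theta^4\,d\theta\lesssim1$
and $0\le u\beta=\int q_\theta^2d_\theta\,d\theta\lesssim1$. Since
$F_\theta-u=u\beta-d_\theta$, this completes (iii). Finally
$u\chi_\theta\le\min\{u,1+2c\}$, which gives (i).
\end{proof}

\subsection{Reordering the operators}
We shall apply the partition to $T_1,\dots,T_n$ in turn. The next lemma shows that
the order hardly matters. Its proof uses \eqref{mom}, and this is what determines
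the power of $n$ in the final bound.

\begin{lemma}\label{reorder}
There are absolute constants $\kappa_0,\kappa_1\ge1$ with the following property.
Let $K=k-1$ and $1\le N\le K$, and suppose $\delta:=\kappa_0N^{3/2}/K^2\le1$. For
each $i$, let $f_i(x)$ be $f(x/\delta)$ or $xf(x/\delta)$ for some
$f\in\{1,q,\tilde q\}$. Then the vectors
\[
f_{\pi(n)}(T_{\pi(n)})\cdots f_{\pi(1)}(T_{\pi(1)})\one
\]
given by any two permutations $\pi$ differ by at most $\kappa_1^ne^{-N}$ in norm.
\end{lemma}

\begin{proof}
\emph{Step 1: splitting by frequency.}
Let $f\in\{1,q,\tilde q\}$ and $P(y)=f(y^2)$. Cauchy's estimate on discs of radius
$j^{1/4}$ gives $\|P^{(j)}\|_\infty\le(\kappa j^{3/4})^j$ for $j\ge1$. Fix an even
real Schwartz function $V$ with $\int V=1$ whose Fourier transform is supported
in $[-1,1]$. Let $M_\omega$ be convolution with $\omega V(\omega y)$. It commutes
with differentiation, and $\|(I-M_\omega)g\|_\infty\le\kappa\|g'\|_\infty/\omega$.
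So, for $\omega_j=Bj^{3/4}$ and a large absolute constant $B\ge1$,
\[
\|(I-M_{\omega_j})^jP\|_\infty\le e^{-2j}.
\]
The function $P-(I-M_{\omega_j})^jP$ is even and has exponential type at most
$\omega_j$. Taking successive differences, we get $P=\sum_{j\ge1}P_j$, where $P_j$
is even, has type at most $\omega_j$, and satisfies
$\|P_j\|_\infty\le\kappa e^{-2j}$.

Write $P_j(y)=g_j(y^2)$. Iterating $g_j'(y^2)=\frac12\int_0^1P_j''(ty)\,dt$
expresses $g_j^{(a)}(y^2)$ as the integral of $P_j^{(2a)}(ty)$ against a positive
measure on $[0,1]$ that depends only on $a$. Testing on $y^{2a}$ shows that its
mass is $a!/(2a)!$. By \eqref{bern},
\[
\sup_{u\ge0}\|g_j^{(a)}(u)\|/a!\le\kappa e^{-2j}\omega_j^{2a}/a!^2.
\]
Substituting $u=x/\delta$ multiplies this bound by $\delta^{-a}$. Multiplying the
function by $x\in[0,1]$ costs at most a further factor $1+a^2\le4^a$, because
$\omega_j^2/\delta\ge1$. Thus $f_i=\sum_{j\ge1}f_{i,j}$ with
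\begin{equation}\label{pieces}
\sup_{[0,1]}\frac{\|f_{i,j}^{(a)}\|}{a!}\le
\kappa e^{-2j}\,\frac{(4B^2j^{3/2}/\delta)^a}{a!^2}\qquad(a\ge0).
\end{equation}

\emph{Step 2: Taylor expansion.}
Expand the product as a sum over $J=(j_1,\dots,j_n)$. The term with index $J$ has
norm at most $\kappa^ne^{-2|J|}$. As $\sum_Je^{-|J|}\le1$, the terms with $|J|>N$
contribute at most $\kappa^ne^{-N}$.

Fix $J$ with $|J|\le N$. We expand the factors at $0$, in the order in which they
act. Suppose that the earlier factors have contributed a monomial $x^\beta$ with
$|\beta|<K$. We expand the next factor $f_{i,j_i}$ into its Taylor terms of degree
less than $a=K-|\beta|$ and a remainder $x^aR(x)$, where
$\sup\|R\|\le\sup\|f_{i,j_i}^{(a)}\|/a!$. We continue the process on the Taylor
terms only.

The terms that contain no remainder sum to the Taylor polynomial of
$\bigotimes_if_{i,j_i}(x_i)$ of total degree less than $K$. This does not depend
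on $\pi$. In a remainder term, $R(T_i)$ acts on $T_i^ax^\beta=x^\alpha$ with
$|\alpha|=K$, and each such $\alpha$ occurs once. By \eqref{mom}, the norm of
$x^\alpha$ in $\mathcal V$ is at most $(\alpha!/K!)^{1/2}$. We bound the later
factors by \eqref{pieces} with $a=0$. So the remainder terms have total norm at
most $\kappa^ne^{-2|J|}$ times
\[
\frac{(4B^2/\delta)^K}{K!^{1/2}}\sum_{|\alpha|=K}\Big(\frac{J^\alpha}{\alpha!}\Big)^{3/2}
\le\frac{(4B^2/\delta)^K}{K!^{1/2}}\Big(\frac{|J|^K}{K!}\Big)^{3/2}
\le\Big(\frac{4e^2B^2N^{3/2}}{\delta K^2}\Big)^K.
\]
With $\kappa_0=4e^3B^2$, the right side is $e^{-K}\le e^{-N}$. Summing over $J$,
we see that every ordered product is within $\kappa^ne^{-N}$ of one vector that
does not depend on $\pi$.
\end{proof}

\subsection{The bound in the nuclear norm}

\begin{theorem}\label{nuclear}
For all $n\ge1$ and $k\ge2$,
\[
\eps_\nuc(n,k)\lesssim\frac{n(n+\log k)^3}{k^4}.
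\]
\end{theorem}

\begin{proof}
Choose an integer $N\asymp n+\log k$ with $\eta:=\kappa_1^ne^{-N}\le1/(nk^4)$,
and let $\delta=\kappa_0N^{3/2}/(k-1)^2$. If $N>k-1$, then $k\lesssim n$. If
$\delta>1$, then $k^4\lesssim N^3$. In both cases the claim follows from
$\eps_\nuc\le1$. So we may assume that Lemma \ref{reorder} applies. Note that
$\eta\le\delta^2/n$. It suffices to prove $\eps_\nuc\lesssim n\delta^2$.

Let $X\in\Upsilon_k$ have trace one, and use the notation of Section \ref{ops}.
For $\theta\in\Theta^n$, put
\begin{gather*}
Q_i=q_{\theta_i}(T_i/\delta),\qquad B_i=F_{\theta_i}(T_i/\delta),\qquad
\tilde Q_i=\delta B_iQ_i=T_i\,\tilde q_{\theta_i}(T_i/\delta),\\
w(\theta)=Q_n\cdots Q_1\one,\qquad w_i(\theta)=\delta B_i\,w(\theta).
\end{gather*}
By Lemma \ref{partition}, $0\preceq\delta B_i\preceq\kappa I$ and
\begin{equation}\label{integrals}
\int Q_i^2\,d\theta_i=I,\qquad\int Q_i\tilde Q_i\,d\theta_i=T_i,\qquad
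0\preceq\int\tilde Q_i^2\,d\theta_i-T_i^2\preceq\kappa\delta^2I.
\end{equation}
Let $G(\theta)$ be the Gram matrix of $w_1(\theta),\dots,w_n(\theta)$, and let
$G=\int G(\theta)\,d\theta$.

\emph{Step 1: $G$ is close to $X$.}
In $w$, move $Q_i$ to the far left, and then apply $\delta B_i$. By two
applications of Lemma \ref{reorder}, $w_i$ is within $O(\eta)$, in
$L^2(\Theta^n;\mathcal V)$, of the product of $\tilde Q_i$ and the $Q_l$
$(l\ne i)$, in any order, applied to $\one$. For $i\ne j$, put the factors with
$l\ne i,j$ on the left, in the same order for $w_i$ and $w_j$. Integrating them
out by \eqref{integrals} gives
\begin{align*}
G_{ij}&=\iint\langle\tilde Q_iQ_j\one,Q_i\tilde Q_j\one\rangle\,
d\theta_i\,d\theta_j+O(\eta)
=\int\langle T_iQ_j\one,\tilde Q_j\one\rangle\,d\theta_j+O(\eta)\\
&=\int\langle Q_jT_i\one,\tilde Q_j\one\rangle\,d\theta_j+O(\eta)=X_{ij}+O(\eta).
\end{align*}
The third equality is Lemma \ref{reorder} with $f_i(x)=x$, $f_j(x)=q(x/\delta)$
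and all other factors equal to $1$. In the same way,
\[
G_{ii}=\int\|\tilde Q_i\one\|^2d\theta_i+O(\eta)=X_{ii}+O(\delta^2).
\]
Hence $\|G-X\|_\nuc\lesssim n\delta^2+n^2\eta\lesssim n\delta^2$.

\emph{Step 2: $G$ is close to $\CP_n$.}
Fix $\theta$ with $w(\theta)\ne0$, and let $\hat w=w(\theta)/\|w(\theta)\|$. Put
$m_i=\langle\hat w,B_i\hat w\rangle$ and $v_i=B_i\hat w-m_i\hat w$. Since
$B_i\succeq0$, we have $m_i\ge0$, and $m_i=0$ implies $v_i=0$. Also
\[
G_{ij}(\theta)=\delta^2\|w(\theta)\|^2\big(m_im_j+\langle v_i,v_j\rangle\big).
\]
Lemma \ref{student} gives $E(\theta)\succeq0$ with $G(\theta)+E(\theta)\in\CP_n$
and
\[
E_{ii}(\theta)=\tfrac14\delta^2\|w(\theta)\|^2\big(\|v_i\|^2/m_i\big)^2.
\]
If $w(\theta)=0$, set $E(\theta)=0$.

Let $c=\min\{c_{\theta_i},1/\delta\}$ and
$V=\langle\hat w,(B_i-c)^2\hat w\rangle=\|v_i\|^2+(m_i-c)^2$. We claim that
\begin{equation}\label{ratio}
\|v_i\|^2/m_i\lesssim1+V/(1+c).
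\end{equation}
By Lemma \ref{partition}(i), $B_i^2\preceq\kappa(1+c)B_i$, so
$\|v_i\|^2/m_i\lesssim1+c$. This proves \eqref{ratio} if $c\le1$. It also does so
if $c>1$ and $m_i<c/2$, because then $V\ge c^2/4$. In the remaining case,
$\|v_i\|^2/m_i\le2V/c\le4V/(1+c)$.

Square \eqref{ratio} and use $V^2\le\langle\hat w,(B_i-c)^4\hat w\rangle$. We get
\[
E_{ii}(\theta)\lesssim\delta^2\big\langle w(\theta),
Z_{\theta_i}(T_i/\delta)\,w(\theta)\big\rangle,\qquad
Z_{\theta_i}(u)=1+\frac{(F_{\theta_i}(u)-c)^4}{(1+c)^2}.
\]
Let $0\le u\le1/\delta$. Then $Z_{\theta_i}(u)\lesssim(1+c)^2\lesssim\delta^{-2}$.
With $z=|\sqrt u-\sqrt c|\le|\sqrt u-\sqrt{c_{\theta_i}}|$, we have
$(u-c)^4/(1+c)^2\le z^4(z+2)^4$. So Lemma \ref{partition}(iii) gives
$\int q_{\theta_i}(u)^2Z_{\theta_i}(u)\,d\theta_i\lesssim1$. Now move $Q_i$ to the
far left in $w$ and integrate over $\theta_i$ first. By Lemma \ref{reorder} and
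\eqref{integrals},
\[
\int E_{ii}(\theta)\,d\theta\lesssim\delta^2(1+\delta^{-2}\eta)\lesssim\delta^2.
\]
Thus $E=\int E(\theta)\,d\theta$ is positive semidefinite with
$\tr E\lesssim n\delta^2$. The matrix $G+E$ lies in the closed convex cone
$\CP_n$, and $\|G+E-X\|_\nuc\lesssim n\delta^2$.
\end{proof}

\section{Lower bounds for the distance to the CP cone}

In this section, we construct matrices in $\Upsilon_k$ that are far from $\CP_n$.
A small example deals with bounded orders and with the $1$-norm. Parity equations
then give the joint dependence on $n$ and $k$.

\subsection{A negative entry}
The following is a version for $\Delta$ of the corner obstruction in \cite{BS}.

\begin{example}\label{corner}
Let $n=3$ and fix $k$. Let $\mu$ be the normalized surface measure on $\Delta$.
Write $\hat f(s,t)=f(s,t,\sqrt{1-s^2-t^2})$ and $D_\pm=\partial_s\pm\partial_t$.
For $a,b>0$, define
\[
L(f)=\int f\,d\mu+D_-^2\hat f(0)+aD_+\hat f(0)+b\hat f(0).
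\]
Then $L(hf)=0$ and $L(x_1x_2)=\int x_1x_2\,d\mu-2<0$. With $\hat f$ and its
derivatives evaluated at $0$, we have
\begin{align*}
L(x_if^2)&=\int x_if^2d\mu\pm4\hat f\,D_-\hat f+a\hat f^2\qquad(i=1,2),\\
L(f^2)&=\int f^2d\mu+2(D_-\hat f)^2+2\hat f\,(D_-^2\hat f+aD_+\hat f)+b\hat f^2.
\end{align*}
The second formula also applies to $\sqrt{x_3}f$. Each integral is a positive
definite quadratic form on the finite-dimensional space of restrictions of
$\R[x]_k$ to the sphere. So $L\in\Gamma_k$ if we first take $a$ large and then $b$
large. After scaling, we get $X\in\Upsilon_k$ with trace one and
$X_{12}=-c_k<0$.

CP matrices have nonnegative entries. By \eqref{embed}, $\eps_p(n,k)\ge c_k$ for
all $n\ge3$ and all five norms. If $U$ has the columns $e_1$,
$(e_3+\dots+e_n)/\sqrt{n-2}$ and $e_2$, then the first column of $UXU^T$ has $n-2$
entries equal to $-c_k/\sqrt{n-2}$. Together with Theorem \ref{free}, this gives
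\begin{equation}\label{onenorm}
c_k\sqrt{n-2}\le\eps_1(n,k)=\eps_\infty(n,k)\le\frac{\sqrt n}{2k-2}.
\end{equation}
\end{example}

\subsection{A copositive form from parity equations}
We use the following known result. The degree of a function on $\{\pm1\}^N$ is the
degree of its multilinear expansion.

\begin{theorem}[Grigoriev \cite{Gri}, Schoenebeck \cite{Sch}]\label{xor}
There are an integer $D$ and a number $\alpha>0$ with the following property. For
every large $N$, there is a system of $M=DN$ equations $s_us_vs_w=\pm1$, each in
three distinct variables, such that:
\begin{itemize}
\item[(i)] Every $s\in\{\pm1\}^N$ violates at least $M/3$ equations.
\item[(ii)] For some integer $d\ge\alpha N$, there is a linear functional
$\tilde\E$ on the functions of degree at most $6d$ with $\tilde\E1=1$,
$\tilde\E f^2\ge0$ for $\deg f\le3d$, and $\tilde\E(\chi_jf)=0$ for
$\deg f\le6d-3$. Here $\chi_j$ is the indicator that equation $j$ is violated.
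\end{itemize}
\end{theorem}

By the Cauchy--Schwarz inequality, $\tilde\E$ has absolute value at most one on
each monomial. Hence
\begin{equation}\label{Ebound}
|\tilde\E f|\le2^N\max|f|.
\end{equation}

Introduce a variable $z_{j,a}$ for each equation $j$ and each of the four
assignments $a$ of its variables that satisfy it. There are $m=4M$ such variables.
For $s\in\{\pm1\}^N$, let $z_{j,a}(s)\in\{0,1\}$ indicate that $s$ agrees with
$a$. This function has degree three.

\begin{lemma}\label{form}
There is a copositive $S\in\mathcal S_m$ with $\|S\|_2\lesssim1$ and
$\tilde\E[z(s)^TSz(s)]=-M/21$.
\end{lemma}

\begin{proof}
Write $v\in j$ if $s_v$ occurs in equation $j$. Define the linear forms
\[
t_j=\sum_az_{j,a},\qquad w_{j,v}^{\pm}=\sum_{a:\,a_v=\pm1}z_{j,a}.
\]
Let $t$ be the average of all $t_j$, and let $w_v^\pm$ be the average of
$w_{j,v}^\pm$ over the equations that contain $s_v$. Put
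\[
Q_j=(t_j-t)^2+\sum_{v\in j}\big[(w_{j,v}^+-w_v^+)^2+(w_{j,v}^--w_v^-)^2
+w_v^+w_v^-\big],
\]
and define $S$ by $z^TSz=\sum_jQ_j-Mt^2/21$. Replacing a family of numbers by its
average does not increase its sum of squares. Hence $|z^TSz|\lesssim z^Tz$.

Let $z\ge0$. Then every $Q_j\ge0$. Choose signs $s_v$ with
$w_v^{-s_v}\le w_v^{s_v}$. If $s$ violates equation $j$, then each assignment
satisfying $j$ differs from $s$ at some $v\in j$. So
$t_j\le\sum_{v\in j}w_{j,v}^{-s_v}$, and
\[
t\le|t-t_j|+\sum_{v\in j}\Big(|w_{j,v}^{-s_v}-w_v^{-s_v}|+\sqrt{w_v^+w_v^-}\Big).
\]
The right side has seven terms, so $t^2\le7Q_j$. At least $M/3$ equations are
violated, and therefore $z^TSz\ge0$.

Now let $z=z(s)$. Then $t_j=1-\chi_j$ and
$w_{j,v}^\pm=(1-\chi_j)(1\pm s_v)/2$. Under $\tilde\E$ we may thus replace $t_j$
and $t$ by $1$, and $w_{j,v}^\pm$ and $w_v^\pm$ by $(1\pm s_v)/2$. This gives
$\tilde\E Q_j=0$ and $\tilde\E t^2=1$.
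\end{proof}

\subsection{Passing to higher orders}
The functional $\tilde\E$ exists only up to a degree proportional to $m$. To reach
an arbitrary order $k\ge m$, we shrink the example by a factor of order $(m/k)^2$.

\begin{theorem}\label{lower}
Let $n\ge3$, $2\le k\le e^n$ and $r=\min\{n,k\}$. Then
\[
\eps_2(n,k)\gtrsim\frac{r^3}{k^4},\qquad
\eps_F(n,k)\gtrsim\frac{r^{7/2}}{k^4},\qquad
\eps_\nuc(n,k)\gtrsim\frac{r^4}{k^4}.
\]
\end{theorem}

\begin{proof}
If $r$ is below an absolute constant, then $k$ is bounded, because $k\le e^n$.
Example \ref{corner} covers this case. Otherwise, apply Theorem \ref{xor} with the
largest $N$ for which $m=4DN$ satisfies $3m\le r$. Then $m\asymp r$.

We work in the $3m$ variables $x_{i,l}$, where $1\le i\le m$ and $l=0,1,2$. Regard
the matrix $S$ of Lemma \ref{form} as a quadratic form in the $x_{i,0}$, and let
\[
\epsilon=\max\{-S\bullet X:X\in\Upsilon_k,\ \tr X=1\}\ge0,\qquad R=m/k\le1.
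\]
We show that $\epsilon\gtrsim R^4$. We may assume $\epsilon\le R^4$.

\emph{Step 1: a trigonometric sum of squares.}
For $\theta\in\R^m$, put
\[
x_{i,l}(\theta)=\mu\sin^2(\theta_i+\pi l/3),\qquad\mu=\sqrt{8/(9m)}.
\]
Since $\sum_{l}\sin^4(t+\pi l/3)=9/8$, we have $x(\theta)\in\Delta$. Let $\Sigma$
be the cone of sums of squares of real trigonometric polynomials of total degree
at most $2k$. It is closed. Each $x_{i,l}(\theta)$ is the square of a trigonometric
polynomial of degree one. So, if a linear functional $\Lambda$ is nonnegative on
$\Sigma$, then $f\mapsto\Lambda(f(x(\theta)))$ belongs to $\Gamma_k$. By the
definition of $\epsilon$, every such $\Lambda$ is nonnegative on
$x(\theta)^TSx(\theta)+\epsilon$. By separation,
\[
x(\theta)^TSx(\theta)+\epsilon=\|g(\theta)\|^2
\]
for a vector $g$ of real trigonometric polynomials of total degree at most $2k$.

\emph{Step 2: lowering the degree.}
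For $z\in\{0,1\}^m$ and real $\tau$,
\begin{equation}\label{ray}
\|g(\tau z)\|^2=\epsilon+\mu^2\sin^4(\tau)\,z^TSz\lesssim R^4+\tau^4.
\end{equation}
Thus the entire function
\[
\tau\mapsto g(\tau z)\Big(\frac{\sin(\tau/R)}{\tau/R}\Big)^2
\]
is $O(R^2)$ on $\R$. Its type is at most $2k+2/R$. As $|\sin w|\ge|w|/2$ for
$|w|\le1$, inequality \eqref{bern} gives $\|g(\tau z)\|\lesssim R^2e^{2m}$ for all
complex $\tau$ with $|\tau|\le R$.

Let $g_d$ be the Taylor polynomial of $g$ at $0$ of total degree $d$. Take
$\tau=\lambda R$ with $0<\lambda\le1/2$. Cauchy's estimates give
$\|g(\tau z)-g_d(\tau z)\|\lesssim R^2e^{2m}\lambda^d$. Therefore
\begin{equation}\label{trunc}
\big|\,\|g(\tau z)\|^2-\|g_d(\tau z)\|^2\big|\lesssim R^4e^{4m}\lambda^d.
\end{equation}

\emph{Step 3: applying $\tilde\E$.}
Substitute $z=z(s)$. The entries of $g_d(\tau z(s))$ have degree at most $3d$, so
$\tilde\E\|g_d(\tau z(s))\|^2\ge0$. By \eqref{ray}, $\|g(\tau z(s))\|^2$ has degree
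at most six. From \eqref{Ebound}, \eqref{trunc} and Lemma \ref{form}, we obtain
\[
\epsilon-\frac{\mu^2M}{21}\sin^4(\lambda R)\ge-\kappa\,2^NR^4e^{4m}\lambda^d.
\]
Since $\mu^2M=2/9$ and $\sin(\lambda R)\ge\lambda R/2$,
\[
\epsilon\ge\lambda^4R^4\Big(\frac1{1512}-\kappa\,2^Ne^{16DN}\lambda^{d-4}\Big).
\]
For large $N$ we have $d-4\ge\alpha N/2$. So a small absolute constant $\lambda$
makes the bracket at least $1/3024$. This proves $\epsilon\gtrsim R^4$.

Take $X$ attaining $\epsilon$, and pad $X$ and $S$ with zeros to size $n$, using
\eqref{embed}. For every $W\in\CP_n$ we have $S\bullet W\ge0$, and hence
\[
(m/k)^4\lesssim S\bullet(W-X)\le\|S\|_{p*}\|W-X\|_p.
\]
As $S$ has rank at most $m$, we have $\|S\|_2\lesssim1$,
$\|S\|_F\lesssim\sqrt m$ and $\|S\|_\nuc\lesssim m$. The three bounds follow.
\end{proof}

Theorems \ref{free}, \ref{nuclear} and \ref{lower}, together with
$\eps_\nuc\le1$, prove \eqref{upper}, \eqref{sharp1} and \eqref{sharp2}.

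\begin{remark}
Suppose $\min\{n,k\}$ exceeds the absolute constant in the proof. Then the
hypothesis $k\le e^n$ is not used. The lower bounds also remain valid if
localizing constraints are added for all products of the variables, since these
products are squares in Step 1. So such constraints cannot improve the orders in
\eqref{sharp1} and \eqref{sharp2}.
\end{remark}

\section{A semidefinite algorithm with rounding}

We now return to $(P)$. We first state the algorithm and then the convergence
theorem, which contains \cite[Theorem 4.2]{FZ}.

\subsection{The algorithm}
The algorithm in \cite{FZ} produces a CP-decomposition when a rank condition
holds. Formula \eqref{round} produces one at every order.

\begin{algorithm}\label{alg}
\

\textbf{Step 0.} Choose a tolerance $\mathrm{tol}>0$ and set $k:=2$.

\textbf{Step 1.} If $(P^k)$ has no feasible point, report that $(P)$ has none and
stop. Otherwise find a minimizer $X_k=L_k(xx^T)$, with $L_k\in\Gamma_k$.

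\textbf{Step 2.} Compute $W_k=W(L_k)$ from \eqref{round}.

\textbf{Step 3.} If $\|X_k-W_k\|_p\le\mathrm{tol}$, return $W_k$ with the
decomposition \eqref{round}. Otherwise increase $k$ by one and repeat from Step 1.
\end{algorithm}

\subsection{Convergence properties}
Let $\gamma_k$ be the optimal value of $(P^k)$, and let $\tau_k=\tr X_k$. The dual
of $(P)$ is
\[
(D):\qquad
\begin{array}{rl}
\max\limits_{\lambda,S,Z}&b^T\lambda+C\bullet Z\\
\mbox{s.t.}&\sum_i\lambda_iA_i+S+Z=0,\quad\lambda_i\ge0\ (i\in\mathcal I),\\
&S\mbox{ copositive},\quad\|Z\|_{p*}\le1.
\end{array}
\]
It attains the value $\vartheta$ if, for instance, $(P)$ is strictly feasible
(cf.\ \cite[Theorem 3.1]{FZ}).

\begin{theorem}\label{main}
Suppose that $(P)$ is feasible and $p\in\{1,2,\infty,F,\nuc\}$. Write
$\eps_p=\eps_p(n,k)$, so that \eqref{upper}--\eqref{sharp2} and \eqref{onenorm}
apply. The following hold for every $k\ge2$.
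\begin{itemize}
\item[(i)] $(P^k)$ has a minimizer. Every minimizer $X_k$ satisfies
\[
\tau_k\le n(\|C\|_p+\vartheta),\qquad\dist_p(X_k,\CP_n)\le\tau_k\eps_p.
\]
The sequence $\{X_k\}$ is bounded, all its accumulation points solve $(P)$, and
$\gamma_k\to\vartheta$.
\item[(ii)] The matrix $W_k$ is CP, and
\[
\|X_k-W_k\|_2\le\frac{\tau_k}{2k-2},\qquad
\|X_k-W_k\|_F\le\frac{\tau_k}{2\sqrt{2k-3}}.
\]
It satisfies $\|W_k-C\|_p\le\vartheta+\|X_k-W_k\|_p$, and it violates the $i$-th
linear constraint by at most $\|A_i\|_{p*}\|X_k-W_k\|_p$.
\item[(iii)] If $(\lambda,S,Z)$ is feasible for $(D)$ with value $\vartheta$, then
\[
0\le\vartheta-\gamma_k\le\|S\|_{p*}\,\tau_k\eps_p.
\]
Without linear constraints, $0\le\vartheta-\gamma_k\le\tau_k\eps_p$.
\item[(iv)] For every $n$, $k$ and $p$, there is an instance without linear
constraints in which $\tau_k=1$ and
$\vartheta-\gamma_k=\dist_p(X_k,\CP_n)=\eps_p$.
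\end{itemize}
\end{theorem}

\begin{proof}
(i) The feasible set of $(P^k)$ is closed and contains that of $(P)$, and the
objective is coercive. So a minimizer exists and $\gamma_k\le\vartheta$. Hence
$\|X_k\|_p\le\|C\|_p+\vartheta$, which bounds $\tau_k$. The bound on the distance
follows from \eqref{eps} by homogeneity, and it tends to zero by Theorem
\ref{free}. Every accumulation point is therefore feasible for $(P)$, with value
at most $\vartheta$. So it is a minimizer, and $\gamma_k\to\vartheta$.

(ii) Formula \eqref{round} is homogeneous of degree one in $L$, so Theorem
\ref{free} gives the two bounds. The other claims hold because $X_k$ satisfies
the linear constraints and $\gamma_k\le\vartheta$.

(iii) Let $W$ be a nearest CP matrix to $X_k$. As $S\bullet W\ge0$,
\begin{align*}
\gamma_k\ge Z\bullet(C-X_k)
&=C\bullet Z+\sum_i\lambda_iA_i\bullet X_k+S\bullet X_k\\
&\ge\vartheta+S\bullet(X_k-W)\ge\vartheta-\|S\|_{p*}\tau_k\eps_p.
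\end{align*}
Without linear constraints, $W$ is feasible for $(P)$, and so
$\vartheta\le\gamma_k+\tau_k\eps_p$.

(iv) Let $C$ attain the maximum in \eqref{eps}. Then $X_k=C$, $\gamma_k=0$ and
$\vartheta=\eps_p$.
\end{proof}

\begin{remark}
The bounds are relative to $\tau_k$, which is known once $(P^k)$ is solved.
Suppose the linear constraints imply $\tr X\le\tau$, as in several examples of
\cite{FZ}. Then Algorithm \ref{alg} stops at an order $k\le2+\tau/(2\,\mathrm{tol})$
for $p=2$, and at an order $k\le3+\tau^2/(8\,\mathrm{tol}^2)$ for $p=F$. For a
fixed ratio $\tau/\mathrm{tol}$, it therefore solves only semidefinite programs of
size polynomial in $n$ and the number of constraints.
\end{remark}

\section{Conclusions}

We have replaced the asymptotic convergence theorem of Fan and Zhou by error
bounds that hold at every order. In the spectral and Frobenius norms, the optimal
dimension-free rates are $k^{-1}$ and $k^{-1/2}$, and an explicit
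CP-decomposition achieves both. In the $1$-norm and the $\infty$-norm, no
dimension-free bound exists. In the nuclear norm, the error is of order
$\min\{1,n/k\}^4$ for $n\ge3$ and $k\le e^n$.

Two questions are not settled here. For $k>e^n$, Theorem \ref{nuclear} exceeds
$(n/k)^4$ by a factor of order $(\log k)^3/n^3$, so for fixed $n$ and
$k\to\infty$ it does not improve on \cite{Blo}. For $n<k\le e^n$, our bounds
determine $\eps_2$ and $\eps_F$ only to within factors $O(n)$ and $O(\sqrt n)$,
respectively.

\end{document}
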